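\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\uI}{\underline{\mathcal{I}}}

\begin{document}

\title{Power Bounds and the Cost of Adaptation\\ in IV Regression with HAC Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much power is attainable in the Gaussian instrumental variables model with heteroskedastic or autocorrelated (HAC) errors, uniformly over the covariance matrix and the number $k$ of instruments. Against a given value of the coefficient, the power--size frontier is governed by an explicit information index $\I$. The index is of order $d^2/(d+\kappa)$, where $d$ is the Anderson--Rubin noncentrality parameter and $\kappa\le k$ is an effective number of instruments. We construct a conditional test that is efficient under strong identification and whose power converges to one, as $k$ grows, wherever $\I\ge(1+\epsilon)\log k$. No test has this property with $1-\epsilon$ in place of $1+\epsilon$. The conditional likelihood ratio (CLR) test falls far short of this benchmark. Its power can converge to size when $\I$ is almost of order $\sqrt k$ and two-stage least squares is consistent. Its power--size gap can also vanish while the total variation distance between the null and alternative models converges to one.
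\end{abstract}

\section{Introduction}

This paper asks which test should be used in an overidentified instrumental variables (IV) regression with heteroskedastic or autocorrelated (HAC) errors, if the test must have good power for every covariance matrix. We compute the power available to a researcher who knows which value of the coefficient to test against. We find the exact first-order cost, in the worst case, of not knowing that value. We then give a test that pays no more than this cost, and we show that the conditional likelihood ratio (CLR) test can pay exponentially more.

Under homoskedasticity the choice of test is well understood. The test of Anderson and Rubin (1949), or AR test, is valid for any instrument strength but is inefficient when strong instruments overidentify the model. The CLR test of Moreira (2003) is valid and efficient. Andrews, Moreira, and Stock (2006) find its power to be close to the envelope for invariant tests, subject to the qualifications of Andrews, Marmer, and Yu (2019). Andrews and Stock (2007) extend the envelope comparison to many weak instruments.

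With HAC errors there are many valid tests. They include the Lagrange multiplier (LM) and conditional quasi likelihood ratio (CQLR) tests of Kleibergen (2005), the linear combination tests of Andrews (2016), the CLR test of Andrews and Mikusheva (2016) and Moreira and Moreira (2019), and the integrated likelihood test of Moreira and Ridder (2017). To our knowledge, none has been shown to stay close to a power envelope uniformly over covariance matrices and numbers of instruments. Andrews, Stock, and Sun (2019) survey the options.

Moreira, Ridder, and Sharifvaghefi (2026), henceforth MRS, propose a benchmark based on Kraft (1955). It is the total variation distance between the convex hulls of the null and alternative models. They bound this frontier by $F_{\chi^2_1}(d/4)$, where $d$ is the AR noncentrality parameter. They exhibit \emph{impossibility designs} in which LM and CQLR have power near size although $d$ is large, and they prove that the power--size gap of CLR converges to one whenever the frontier does. Their bound involves neither the covariance matrix nor the number $k$ of instruments, and their theorem holds $k$ fixed. With $k$ fixed, the AR test meets the same criterion. The value of the frontier, and whether CLR makes better use of the data than AR does, therefore remain open.

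Our first contribution is to compute the frontier against a given coefficient $\beta$. The covariance matrix enters through the canonical correlations $\rho_i$ between the sample moments at $\beta_0$ and at $\beta$. Together with $d$, they determine an information index $\I$ that lies between one quarter and one half of $d^2/(d+\kappa)$, where $\kappa=\sum_i(1-\rho_i^2)$. The frontier converges to one if and only if $\I\to\infty$. When $\kappa$ is large, it is approximately $F_{\chi^2_1}(\I/2)$. At a small level $\alpha$, the power envelope moves from zero to one at $\I=\log(1/\alpha)$.

Our second contribution is a conditional test that does not use the value of $\beta$. For every covariance matrix and every first stage, it has high power as soon as $\I$ exceeds $\log(k/\alpha)$ by a lower-order term. Thus it does as well, to first order, as a researcher who knows $\beta$ and tests at level $\alpha/k$. It is also efficient under strong identification. We prove that the term $\log k$ cannot be reduced by any constant factor, for any test.

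Our third contribution is to show that CLR has impossibility designs of its own. In a design with groupwise heteroskedasticity, its power converges to size for every $d=o(\sqrt k)$, whereas $d$ of order $\log k$ is enough for the new test. In a second design, the frontier of MRS converges to one and the power--size gap of CLR is asymptotically no larger than zero. Their equivalence theorem therefore does not hold uniformly in $k$.

The closest power bounds are those of Andrews and Stock (2007) and Mikusheva and Sun (2022), which are derived under homoskedasticity and give the threshold $d\asymp\sqrt k$. Lim, Wang, and Zhang (2024) optimize within a class of jackknife statistics. Aradillas Fern\'andez (2026) computes minimax regret tests over a finite grid of alternatives with one instrument. For a simple null, Abdalla, Paouris, and Vershynin (2026) and the preprint arXiv:2612.47594 give variational bounds for detecting a Gaussian shift in an arbitrary set. Our bounds allow a $k$-dimensional nuisance parameter and are explicit in the covariance matrix.

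Several of our tools are borrowed. Gaussian priors on the first stage appear in Chamberlain and Imbens (2004) and Montiel Olea (2020). Least favorable priors and logarithmic costs of adaptation are standard themes in signal detection; see Spokoiny (1996) and Ingster and Suslina (2003). Bounding a supremum by the length of a curve goes back to Hotelling (1939) and Davies (1977). Moreira, Newey, and Sharifvaghefi (2026) use the fact that the GMM objective is a ratio of polynomials to compute it. We use the same fact to bound critical values.

Section \ref{sec:model} sets up the model. Section \ref{sec:frontier} derives the frontier. Section \ref{sec:test} introduces the new test. Section \ref{sec:designs} presents the impossibility designs, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Model and test statistics}\label{sec:model}

The model is $y_1=y_2\beta^*+u$ and $y_2=Z\pi+v_2$, with $k$ nonrandom instruments. We test $H_0:\beta^*=\beta_0$ with $\pi$ unrestricted. Let $\Delta=\beta^*-\beta_0$, $\mu=(Z'Z)^{1/2}\pi$, and
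\[
R_1=(Z'Z)^{-1/2}Z'(y_1-y_2\beta_0),\qquad R_2=(Z'Z)^{-1/2}Z'y_2 .
\]
As in MRS, we work in the Gaussian model
\[
\begin{pmatrix}R_1\\R_2\end{pmatrix}\sim N\left(\begin{pmatrix}\Delta\mu\\ \mu\end{pmatrix},\Sigma_0\right),\qquad
\Sigma_0=\begin{pmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{21}&\Sigma_{22}\end{pmatrix},
\]
where $\Sigma_0$ is known and positive definite. We impose nothing else on $\Sigma_0$. Unless stated otherwise, limits are taken along arbitrary sequences in which $k$, $\Sigma_0$, $\Delta$, and $\mu$ may all vary. The letter $C$ denotes universal constants.

With $\Sigma^{22}=(\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12})^{-1}$, define
\[
S=\Sigma_{11}^{-1/2}R_1,\qquad T=(\Sigma^{22})^{1/2}(R_2-\Sigma_{21}\Sigma_{11}^{-1}R_1).
\]
Then $X=(S',T')'\sim N(W_\Delta\mu,I_{2k})$, where
\[
W_\Delta=\begin{pmatrix}\Delta\Sigma_{11}^{-1/2}\\ (\Sigma^{22})^{1/2}(I_k-\Delta\Sigma_{21}\Sigma_{11}^{-1})\end{pmatrix}
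\]
has full column rank for every $\Delta$. Write $\theta=\E S$ and $\tau=\E T$. Under the null, $\theta=0$ and $\tau$ is arbitrary. The AR noncentrality parameter is
\[
d(\Delta,\mu)=\|\theta\|^2=\Delta^2\mu'\Sigma_{11}^{-1}\mu .
\]

Let $P_\Delta$ be the orthogonal projection on the columns of $W_\Delta$. Denote its upper left and upper right $k\times k$ blocks by $G_\Delta$ and $K_\Delta$. The continuously updated GMM objective at $\beta_0+\Delta$ is $Q(\Delta)=X'(I_{2k}-P_\Delta)X$. The standard statistics are
\[
AR=Q(0)=S'S,\qquad LM=\frac{(S'z)^2}{z'z},\qquad LR=Q(0)-\inf_\Delta Q(\Delta),
\]
where $z=\Sigma_{11}^{-1/2}(\Sigma^{22})^{-1/2}T/\|T\|$. The conditional test based on a statistic rejects when the statistic exceeds $c_\alpha(T)$, its null $1-\alpha$ quantile given $T$. Such a test has level $\alpha$ for every $\mu$. It is exactly similar after the usual randomization at the critical value. CLR is the conditional test based on $LR$.

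We use three benchmarks. For $\Delta\ne0$ and $d>0$, the \emph{power envelope} and the \emph{frontier} at $\Delta$ are
\begin{align*}
\Pi_\alpha(\Delta,d)&=\sup_{\psi\text{ of level }\alpha}\ \inf_{\mu:\,d(\Delta,\mu)\ge d}\E_{\Delta,\mu}\psi,\\
\F(\Delta,d)&=\sup_\psi\Big\{\inf_{\mu:\,d(\Delta,\mu)\ge d}\E_{\Delta,\mu}\psi-\sup_\mu\E_{0,\mu}\psi\Big\},
\end{align*}
where $\psi$ ranges over randomized tests. Under homoskedasticity, the set $\{\mu:d(\Delta,\mu)=d\}$ is an orbit of the rotation group of Andrews, Moreira, and Stock (2006). So $\Pi_\alpha$ is the HAC counterpart of their point-optimal invariant envelope.

The third benchmark is the frontier $\F(d)$ of MRS. It is defined like $\F(\Delta,d)$, but with the infimum taken over $\Delta$ as well as $\mu$. The term in braces is then the \emph{power--size gap} of $\psi$. By Kraft (1955), each frontier equals the total variation distance between the corresponding convex hulls.

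\section{Power bounds}\label{sec:frontier}

\subsection{The effective number of instruments}

Fix $\Delta\neq0$. The means satisfy $\tau=M_\Delta\theta$, with
\[
M_\Delta=(\Sigma^{22})^{1/2}(\Delta^{-1}I_k-\Sigma_{21}\Sigma_{11}^{-1})\Sigma_{11}^{1/2}.
\]
Write the singular value decomposition as $M_\Delta e_i=(\rho_i/s_i)f_i$, where $\{e_i\}$ and $\{f_i\}$ are orthonormal bases, $s_i>0$, $\rho_i\ge0$, and $s_i^2+\rho_i^2=1$. The pairs $(S_i,T_i)=(e_i'S,f_i'T)$ are independent, and
\begin{equation}\label{canon}
\E(S_i,T_i)=(s_i\xi_i,\rho_i\xi_i),\qquad d(\Delta,\mu)=\sum_i s_i^2\xi_i^2,
\end{equation}
where $\xi\in\R^k$ is a one-to-one linear function of $\mu$. Moreover,
\[
G_\Delta=\sum_is_i^2e_ie_i',\qquad K_\Delta=\sum_is_i\rho_ie_if_i' .
\]
The $\rho_i$ are the canonical correlations between the sample moments $R_1$ and $R_1-\Delta R_2$. We define the \emph{effective number of instruments} as
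\[
\kappa=\kappa(\Delta)=\operatorname{tr}G_\Delta=\sum_i(1-\rho_i^2)\in(0,k].
\]
It is the total variance of the generalized least squares estimator of $\theta$ when $\Delta$ is known. If $\rho_i$ is near one, then $T$ almost reveals the $i$th coordinate of $\theta$, and the test need not search in that direction. Under homoskedasticity all $\rho_i$ are equal. With HAC errors, $\kappa$ can be near one at some values of $\Delta$ and near $k$ at others.

\subsection{The information index}

Give the $\xi_i$ independent $N(0,w_i)$ priors. We choose the variances so that the expected log likelihood ratio depends on $\mu$ only through $d(\Delta,\mu)$. For $t\in[0,1)$, let $w_i=w_i(t)\ge0$ solve
\begin{equation}\label{w}
(1+w_i)(1+\rho_i^2w_i)=\frac1{1-t}.
\end{equation}
The prior mean of the noncentrality parameter is $D(t)=\sum_is_i^2w_i(t)$, which increases continuously from zero to infinity. Put $b(t)=\frac12\int_0^tD(r)\,dr$.

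Let $P^1$ be the resulting mixture of alternatives. Let $P^0$ be the mixture of nulls that gives $T$ the same marginal law, so that $f_i'\tau\sim N(0,\rho_i^2w_i)$ independently. With $a_i=w_i/(1+w_i)$ and $\tilde a_i=\rho_i^2w_i/(1+\rho_i^2w_i)$, the log likelihood ratio of $P^1$ to $P^0$ is
\begin{equation}\label{Lambda}
\Lambda_{\Delta,t}=\frac12\sum_i\Big\{a_i(s_iS_i+\rho_iT_i)^2-\tilde a_iT_i^2-\log\frac{1+w_i}{1+\rho_i^2w_i}\Big\}.
\end{equation}
It is also the conditional log likelihood ratio of $S$ given $T$. Hence, under the null,
\begin{equation}\label{evalue}
\E[\exp(\Lambda_{\Delta,t})\mid T]=1 .
\end{equation}
Lemma \ref{lem:moments} gives its behavior under the alternative.

\begin{lemma}\label{lem:moments}
At every $(\Delta,\mu)$ with $d(\Delta,\mu)=d$,
\[
\E\Lambda_{\Delta,t}=td/2-b(t),\qquad \operatorname{Var}\Lambda_{\Delta,t}\le\tfrac32tD(t)+2t^2d .
\]
\end{lemma}

The mean is concave in $t$ and is maximized at the solution $t^*$ of $D(t^*)=d$. We call the maximum the \emph{information index}:
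\begin{equation}\label{index}
\I=\I(\Delta,d)=\max_t\Big\{\frac{td}2-b(t)\Big\}=\frac12\Big\{d-\sum_i\log\frac{1+w_i(t^*)}{1+\rho_i^2w_i(t^*)}\Big\}.
\end{equation}
Computing it requires the eigenvalues of $G_\Delta$ and the root of one monotone equation. Lemma \ref{lem:index} shows that $d$ and $\kappa$ determine it within a factor of two.

\begin{lemma}\label{lem:index}
We have $d/(d+\kappa)\le t^*\le4\I/d$ and
\[
\frac{d^2}{4(d+\kappa)}\le\frac12\Big\{d-\kappa\log\Big(1+\frac d\kappa\Big)\Big\}\le\I\le\frac{d^2}{2(d+\kappa)} .
\]
For $\lambda\ge1$, $\lambda\I(\Delta,d)\le\I(\Delta,\lambda d)\le\lambda^2\I(\Delta,d)$.
\end{lemma}

\subsection{The frontier}

The statistic $\Lambda_{\Delta,t^*}$ has mean $\I$ and standard deviation $O(\sqrt\I)$, whatever the direction of $\mu$. This yields lower bounds on attainable power. Theorem \ref{thm:frontier} shows that they cannot be improved. Let $z_\alpha=\Phi^{-1}(1-\alpha)$.

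\begin{theorem}\label{thm:frontier}
\begin{enumerate}
\item[(a)] For every $k$, $\Sigma_0$, $\Delta\neq0$, and $d>0$,
\[
1-e^{-\I/60}\le\F(\Delta,d)\le(1-e^{-4\I})^{1/2}.
\]
\item[(b)] Let $\alpha\to0$ and fix $\epsilon\in(0,1)$. If $\I\ge(1+\epsilon)\log(1/\alpha)$, then $\Pi_\alpha(\Delta,d)\to1$. If $\I\le(1-\epsilon)\log(1/\alpha)$, then $\Pi_\alpha(\Delta,d)\to0$.
\item[(c)] Let $\kappa\to\infty$ and $\I\to\I_0\in(0,\infty)$. For each fixed $\alpha\in(0,1)$,
\[
\Pi_\alpha(\Delta,d)\to\Phi\big(\sqrt{2\I_0}-z_\alpha\big),\qquad \F(\Delta,d)\to F_{\chi_1^2}(\I_0/2).
\]
In this case $2\I\sim d^2/\nu$, where $\nu=2\sum_i(1-\rho_i^2)/(1+\rho_i^2)$.
\end{enumerate}
\end{theorem}

The problem at $\Delta$ thus becomes trivial exactly when $d/(1+\sqrt\kappa)\to\infty$. The bound $F_{\chi_1^2}(d/4)$ of MRS is the value obtained by replacing $\I$ in part (c) with its upper bound $d/2$. It can be close to one when the frontier is close to zero.

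\section{A regularized CLR test}\label{sec:test}

The tests behind Theorem \ref{thm:frontier} use the true $\Delta$. The $LR$ statistic removes this dependence by maximizing $Q(0)-Q(\Delta)$. When $\mu=0$, this difference has mean zero and standard deviation $2\sqrt{\kappa(\Delta)}$. Values of $\Delta$ with large $\kappa$ can therefore hide a clear signal at a value with small $\kappa$. By \eqref{evalue}, the statistics $\Lambda_{\Delta,t}$ all satisfy the same null tail bound, so we maximize them instead.

They have a simple matrix form. For $\rho^2\in[0,1]$, let $h_t(1-\rho^2)=w/(1+\rho^2w)$, where $w$ solves \eqref{w} with $\rho$ in place of $\rho_i$. Under $P^1$, the law of $S$ given $T$ is $N(g,I_k+\Gamma)$, with $g=h_t(G_\Delta)K_\Delta T$ and $\Gamma=h_t(G_\Delta)G_\Delta$. Hence
\begin{equation}\label{matrix}
2\Lambda_{\Delta,t}=S'S-(S-g)'(I_k+\Gamma)^{-1}(S-g)-\log\det(I_k+\Gamma).
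\end{equation}
This expression is smooth in $\Delta\in\R$ and equals zero at $\Delta=0$. Let
\[
\ell=2+\log(k/\alpha),\qquad \mathcal T=\{(1-1/\ell)^j:\ j=1,\dots,\lceil\ell^2\rceil\}.
\]
The \emph{regularized likelihood ratio} statistic is
\[
RLR=\max_{t\in\mathcal T}\ \sup\{\Lambda_{\Delta,t}:\ \Delta\in\R,\ Q(\Delta)\le Q(0)\}.
\]
The constraint keeps the values of $\Delta$ that fit at least as well as the null. We call the conditional test based on $RLR$ the CRLR test. Like CLR, it requires a search over one scalar and a simulated critical value.

The main difficulty is to bound that critical value. The covariance matrix can be arbitrarily ill conditioned and $T$ can be arbitrarily large, so $\Lambda_{\Delta,t}$ has no uniform modulus of continuity in $\Delta$. However, $P_\Delta$ is a rational function of degree at most $2k$. This limits the total distance that the conditional alternatives can travel near the null, and it gives Lemma \ref{lem:cv}.

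\begin{lemma}\label{lem:cv}
Under the null, for every $k$, $\Sigma_0$, $T$, $t\in\mathcal T$, and $x\ge1$,
\[
\Pr\Big(\sup_{\Delta\in\R}\Lambda_{\Delta,t}>x\ \Big|\ T\Big)\le Ck\,\ell^{5/2}x^{1/2}e^{-x}.
\]
Consequently, the critical value of the CRLR test satisfies $c_\alpha(T)\le\ell+5\log\ell+C$.
\end{lemma}

The corresponding bound for CLR in MRS is a $\chi^2_k$ quantile, which is of order $k$. Combining Lemma \ref{lem:cv} with Lemma \ref{lem:moments} at the true $\Delta$ gives our main result.

\begin{theorem}\label{thm:test}
The CRLR test has level $\alpha$ and the following properties.
\begin{enumerate}
\item[(a)] There is a number $\ell^*\le\ell+C\log\ell$, depending only on $k/\alpha$, such that for every $\Sigma_0$ and every $(\Delta,\mu)$ with $\I=\I(\Delta,d(\Delta,\mu))>\ell^*$,
\[
\Pr\big(RLR>c_\alpha(T)\big)\ge1-2\exp\Big\{-\frac{(\I-\ell^*)^2}{120\,\I}\Big\}.
\]
\item[(b)] Fix $k$, $\Sigma_0$, and $\alpha$. If $\|\mu\|\to\infty$ and $\Delta\mu$ is bounded, then the CRLR and LM tests agree with probability approaching one. Thus CRLR is efficient under strong identification.
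\end{enumerate}
\end{theorem}

Part (a) is a finite-sample bound that holds at all alternatives simultaneously. Corollary \ref{cor} compares it with the benchmarks of Section \ref{sec:model}. Let $\uI(d)=\inf_{\Delta\ne0}\I(\Delta,d)$.

\begin{corollary}\label{cor}
Fix $\epsilon>0$.
\begin{enumerate}
\item[(a)] Let $k/\alpha\to\infty$, and suppose that $\Pi_{\alpha/k}(\Delta,d)$ is bounded away from zero. Then the power of the level $\alpha$ CRLR test converges to one, uniformly over $\mu$ with $d(\Delta,\mu)\ge(1+\epsilon)d$.
\item[(b)] If $\F(d)\to1$, then $\uI(d)\to\infty$. Conversely, if $\uI(d)\to\infty$ and $\uI(d)\ge(1+\epsilon)\log k$, then $\F(d)\to1$, and the power--size gap of CRLR converges to one for suitable levels.
\end{enumerate}
\end{corollary}

In terms of the noncentrality parameter, at a fixed level and for large $k$, CRLR needs $d$ of order
\begin{equation}\label{rate}
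\sqrt{\kappa(\Delta)\log k}+\log k .
\end{equation}
A test that knows $\Delta$ needs $d$ of order $\sqrt{\kappa(\Delta)}+1$. The AR test always needs $d$ of order $\sqrt k$.

\section{Impossibility designs}\label{sec:designs}

In all designs of this section, the four blocks of $\Sigma_0$ are diagonal. They arise when the instruments are dummies for disjoint cells and the errors are independent, with a covariance matrix that varies across cells. No autocorrelation is needed.

\subsection{Designs in which every test fails}

Partition the instruments into groups $j=1,2,\dots$ of size at most $m$. Let $B$ be diagonal, with entry $j$ for each instrument in group $j$. For $L>0$, set
\begin{equation}\label{design}
\Sigma_{11}=I_k,\qquad\Sigma_{21}=B,\qquad\Sigma_{22}=B^2+L^{-2}I_k .
\end{equation}
Then $M_\Delta=L(\Delta^{-1}I_k-B)$. For large $L$, at most one group contributes appreciably to $\kappa(\Delta)$. At $\Delta=1/j$, a first stage supported on group $j$ gives $\tau=0$. The conditioning statistic then carries no information on which group holds the signal. Theorem \ref{thm:lower} gives the cost of searching for it.

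\begin{theorem}\label{thm:lower}
Fix $\epsilon\in(0,1)$. Consider design \eqref{design} with $J\to\infty$ groups of common size $m=m_J\ge1$, so that $k=mJ$. There are $L=L_J$ and $d=d_J$ such that $\sup_\Delta\kappa(\Delta)\le m+1$ and
\[
\uI(d)\ge(1-\epsilon)\log J\quad\text{for large }J,\qquad\text{but}\qquad\F(d)\to0 .
\]
\end{theorem}

When $\log m=o(\log k)$, for instance when $m=1$, we have $\log J\sim\log k$. The constant one in front of $\log k$ in Theorem \ref{thm:test} and Corollary \ref{cor} is therefore sharp. Taking $m$ near $k^a$ with $0<a<1$ shows that the first term in \eqref{rate} is also needed. In these designs, every level $\alpha$ test has power at most $\alpha+o(1)$ at some alternative where the envelope converges to one. Hence no test can track the envelope uniformly over HAC models without a loss of this order.

\subsection{Designs in which CLR fails}

The loss of CLR can be much larger. Suppose that one instrument is relevant and that the others are irrelevant, with small first-stage variances. At moderate $\Delta$ the irrelevant instruments are harmless. At very large $\Delta$ they generate fluctuations of order $\sqrt k$ in $Q(\Delta)$, and these determine both $LR$ and its critical value. Part (a) of Theorem \ref{thm:clr} makes this precise. Part (b) applies the criterion of MRS itself.

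\begin{theorem}\label{thm:clr}
\begin{enumerate}
\item[(a)] Let $\Sigma_{11}=I_k$, $\Sigma_{21}=0$, and $\Sigma_{22}=\operatorname{diag}(1,1/k,\dots,1/k)$. Let $\Delta=1$ and $\mu=(\sqrt d,0,\dots,0)'$. Fix $\alpha$, and let $k\to\infty$ with $d/\sqrt k\to0$. Then the power of CLR converges to $\alpha$. If also $d\ge(2+\epsilon)\log k$ for some $\epsilon>0$, then $\I\sim d/2$, the powers of CRLR and LM converge to one, and two-stage least squares is consistent.
\item[(b)] There is a sequence of designs \eqref{design} and of values $d$ such that $\F(d)\to1$ and the power--size gap of CRLR converges to one for suitable levels, while the power--size gap of CLR is at most $o(1)$ for every sequence of levels.
\end{enumerate}
\end{theorem}

Part (a) reverses the ranking of LM and CLR found in the impossibility designs of MRS. There, LM fails and CLR succeeds. Here, CLR does no better than AR. The bound of Theorem \ref{thm:test} covers both kinds of design. Neither part contradicts the theorem of MRS, in which $k$ is fixed.

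\section{Conclusion}\label{sec:conclusion}

One index governs attainable power in the HAC IV model. A test that knows the alternative coefficient needs $\I$ to exceed $\log(1/\alpha)$. A test that does not know it needs, in the worst case, an additional $\log k$, and the CRLR test needs no more to first order. The CLR test can require $\I$ of order $\sqrt k$. Using the full reduced-form likelihood is thus not enough. The likelihood must also be adjusted for the effective number of instruments at each value of the coefficient.

These results have limits. We treat the reduced form as Gaussian with known covariance, and estimating that covariance with many instruments needs separate analysis. The cost $\log k$ is sharp in the worst case, but it can be smaller for a particular $\Sigma_0$, and we do not claim that CRLR dominates CLR. The constants in the finite-sample bounds are not optimized, and we report no numerical comparisons.

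\appendix
\section{Proofs}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

We repeatedly use the following facts about Gaussian quadratic forms. Let $Y=\frac12X'AX+p'X+\text{const}$, where $X$ is normal with identity covariance and $A$ is symmetric with $\|A\|\le\bar a\le1$. Its variance is $V=\frac12\|A\|_F^2+\|A\E X+p\|^2$. For $|\lambda|\bar a<1$,
\begin{equation}\label{cgf}
\frac{\lambda^2V}{2(1+|\lambda|\bar a)}\le\log\E e^{\lambda(Y-\E Y)}\le\frac{\lambda^2V}{2(1-|\lambda|\bar a)} .
\end{equation}
To see this, diagonalize $A$. An eigenvalue $a$, with corresponding coordinate $q$ of $A\E X+p$, contributes $\frac12\int_0^{\lambda a}r(1-r)^{-1}dr+\lambda^2q^2/\{2(1-\lambda a)\}$. It follows that $Y-\E Y$ is asymptotically normal if $\bar a\to0$ and $V$ converges. Taking $\lambda=-y/(V+y)$ gives
\begin{equation}\label{bern}
\Pr(Y\le\E Y-y)\le\exp\{-y^2/(2V+2y)\},\qquad y>0.
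\end{equation}

\subsection{Proofs for Section \ref{sec:frontier}}

\paragraph{Proof of Lemma \ref{lem:moments}.}
From \eqref{w},
\[
a_i-\tilde a_i=(1-t)s_i^2w_i,\qquad a_i-\rho_i^2\tilde a_i=ts_i^2,\qquad 0\le\tilde a_i\le a_i\le\min(t,w_i).
\]
Also,
\begin{equation}\label{b}
2b(t)=\sum_i\Big\{\log\frac{1+w_i}{1+\rho_i^2w_i}-(1-t)s_i^2w_i\Big\}.
\end{equation}
Indeed, both sides vanish at $t=0$. Each summand has zero partial derivative in $w_i$ by \eqref{w}, so the derivative of the right side in $t$ is $D(t)$. By \eqref{canon} and \eqref{Lambda},
\[
2\E\Lambda_{\Delta,t}=\sum_i\Big\{(a_i-\rho_i^2\tilde a_i)\xi_i^2+a_i-\tilde a_i-\log\frac{1+w_i}{1+\rho_i^2w_i}\Big\}=td-2b(t).
\]
Evaluating \eqref{b} at $t^*$ also gives the last expression in \eqref{index}.

The matrix $A$ of the quadratic form \eqref{Lambda} is block diagonal, with blocks $A_i=a_in_in_i'-\tilde a_i\operatorname{diag}(0,1)$ and $n_i=(s_i,\rho_i)'$. Thus $\|A\|\le t$, and
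\begin{equation}\label{Ai}
\|A_i\|_F^2=(a_i-\tilde a_i)^2+2a_i\tilde a_is_i^2,\qquad A_in_i=\big(a_is_i,\ (a_i-\tilde a_i)\rho_i\big)' .
\end{equation}
The first quantity is at most $3ts_i^2w_i$. Since $(1-t)w_i\le a_i$, we have $\|A_in_i\|^2\le2t^2s_i^2$. Hence $\|A\|_F^2\le3tD(t)$ and $\|A\E X\|^2\le2t^2d$. \hfill$\square$

\paragraph{Proof of Lemma \ref{lem:index}.}
By \eqref{w}, $(1-t)^{-1/2}-1\le w_i\le t/(1-t)$. The upper bound gives $d\le\kappa t^*/(1-t^*)$, that is, $t^*\ge d/(d+\kappa)$. It also gives $2b(t)\le\kappa\{-\log(1-t)-t\}$. Taking $t=d/(d+\kappa)$ in \eqref{index} yields $2\I\ge d-\kappa\log(1+d/\kappa)$. The first inequality of the display follows from $x-\log(1+x)\ge x^2/\{2(1+x)\}$.

The lower bound on $w_i$ gives $2b(t)\ge\kappa y^2$, where $y=1-\sqrt{1-t}$. Hence $2\I\le\max_y\{(2y-y^2)d-\kappa y^2\}=d^2/(d+\kappa)$.

The function $1-\{(1+w)(1+\rho_i^2w)\}^{-1}$ is increasing and concave in $w$. Its inverse $w_i(t)$ is therefore convex, and $D(t)/t$ is nondecreasing. This gives $b(t^*)\le t^*d/4$, so $\I\ge t^*d/4$. It also gives $b(t)\ge\lambda^2b(t/\lambda)$, so
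\[
\lambda td/2-b(t)\le\lambda^2\{(t/\lambda)d/2-b(t/\lambda)\}\le\lambda^2\I(\Delta,d).
\]
Finally, $\I(\Delta,\lambda d)\ge\lambda\I(\Delta,d)$ because $b\ge0$. \hfill$\square$

\medskip
The Gaussian prior is not supported on $\{d(\Delta,\mu)\ge d\}$, and its noncentrality need not be concentrated. The next lemma repairs this.

\begin{lemma}\label{lem:hide}
For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$, depending only on $\epsilon$, with the following property. For all $k$, $\Sigma_0$, $\Delta\ne0$, and $d>0$, there are a mixture $P$ of alternatives $(\Delta,\mu)$ with $d(\Delta,\mu)\ge d$ and a mixture $P^0$ of nulls such that
\[
P\big\{\log(dP/dP^0)>(1+\epsilon)\I+C_\epsilon\big\}\le C_\epsilon/\I .
\]
If all $\rho_i=0$, then $P^0=N(0,I_{2k})$.
\end{lemma}

\paragraph{Proof.}
Choose $\gamma\in(0,1/2)$ with $(1+2\gamma)(1-\gamma)^{-2}\le1+\epsilon/2$. Put $\bar d=d/(1-\gamma)$ and $\bar\I=\I(\Delta,\bar d)\le(1-\gamma)^{-2}\I$. Use the Gaussian prior with $D(t)=\bar d$. The noncentrality is then $Y=\sum_iy_iZ_i^2$, where the $Z_i$ are independent standard normal and $\sum_iy_i=\bar d$. Let $y_1$ be the largest weight.

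We claim that $H=\{|Y-\bar d|\le\gamma\bar d\}$ has probability at least some $p_\gamma>0$ depending only on $\gamma$. If $y_1\le\gamma^2\bar d/4$, Chebyshev's inequality gives $\Pr(H)\ge1/2$. Otherwise, let $Y'=Y-y_1Z_1^2$. Markov's inequality gives $\Pr(Y'\le\bar d)\ge y_1/\bar d\ge\gamma^2/4$. Given $Y'\le\bar d$, the event $H$ occurs if $Z_1^2$ falls in the interval of length $\gamma$ with left endpoint $(\bar d-Y')/y_1\in[0,4/\gamma^2]$. The probability of such an interval is bounded below. This proves the claim.

Let $P$ be the mixture under the prior conditioned on $H$, and let $P^0$ be as in \eqref{Lambda}. Then $Y\ge d$ on $H$, and $dP/dP^0\le\exp(\Lambda_{\Delta,t})/p_\gamma$. By Lemmas \ref{lem:moments} and \ref{lem:index}, at every parameter in $H$,
\[
\E\Lambda_{\Delta,t}\le\bar\I+\gamma t\bar d/2\le(1+2\gamma)\bar\I\le(1+\epsilon/2)\I,\qquad\operatorname{Var}\Lambda_{\Delta,t}\le18\bar\I .
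\]
Chebyshev's inequality completes the proof. \hfill$\square$

\paragraph{Proof of Theorem \ref{thm:frontier}.}
Write $t=t^*$ and $\Lambda=\Lambda_{\Delta,t}$. At an alternative with noncentrality $d'\ge d$, Lemmas \ref{lem:moments} and \ref{lem:index} give
\begin{equation}\label{MV}
\E\Lambda=\I+t(d'-d)/2\ge\I,\qquad\operatorname{Var}\Lambda\le\tfrac72td+2t(d'-d)\le14\,\E\Lambda .
\end{equation}

(a) By \eqref{cgf} and \eqref{MV}, $\E e^{-\Lambda/15}\le e^{-\I/30}$ under these alternatives. By \eqref{evalue}, $\E e^{\Lambda/15}\le1$ under the null. Let $Y=\exp(\Lambda/15-\I/60)$ and $\psi=Y^2/(1+Y^2)$. Since $\psi\le Y/2$ and $1-\psi\le1/(2Y)$, each error probability is at most $\frac12e^{-\I/60}$. This is the lower bound.

For the upper bound, let $\xi_i=\pm\sqrt w$ with independent fair signs and $w=d/\kappa$. The noncentrality is exactly $d$. Take the null mixture with the same law of $T$. The Kullback--Leibler divergence of the first mixture from the second is
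\[
KL=\sum_i\{\chi(w)-\chi(\rho_i^2w)\},\qquad\chi(y)=\E\log\cosh U_y-y/2,\quad U_y\sim N(y,y).
\]
Gaussian integration by parts gives $\chi'(y)=\E\tanh U_y-\frac12\E\tanh^2U_y$. The density of $U_y$ at $x$ is $e^x$ times an even function, and $e^x\tanh x\,(1-\tanh x)$ is odd. Hence $\E\tanh U_y=\E\tanh^2U_y$. Because $\tanh$ is odd, $1$-Lipschitz, and bounded by one, $\chi'(y)=\frac12\E\tanh U_y\le\frac12\min(1,y)$. Therefore
\[
KL\le\tfrac12d\min(1,d/\kappa)\le d^2/(d+\kappa)\le4\I .
\]
No power--size gap exceeds the total variation distance between the two mixtures. That distance is at most $(1-e^{-KL})^{1/2}$ by the inequality of Bretagnolle and Huber (1979).

(b) The test that rejects when $\Lambda>\log(1/\alpha)$ has level $\alpha$ by \eqref{evalue}. If $\I\ge(1+\epsilon)\log(1/\alpha)$, its power converges to one uniformly, by \eqref{MV} and Chebyshev's inequality.

For the converse, $\Pi_\alpha$ is nondecreasing in $d$, so we may assume $\I=(1-\epsilon)\log(1/\alpha)$. With $P$ and $P^0$ from Lemma \ref{lem:hide}, every level $\alpha$ test satisfies $\E_P\psi\le P\{\log(dP/dP^0)>x\}+\alpha e^x$. At $x=(1+\epsilon)\I+C_\epsilon$, this is at most $C_\epsilon/\I+e^{C_\epsilon}\alpha^{\epsilon^2}\to0$.

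(c) Lemma \ref{lem:index} gives $d\to\infty$ and $t\to0$. Hence $w_i(r)\sim r/(1+\rho_i^2)$, uniformly in $i$ and $r\le t$. It follows that $d\sim t\nu/2$, $b(t)\sim td/4$, and $\I\sim td/4\sim d^2/(2\nu)$. By \eqref{Ai}, $\|A\|_F^2\sim\sum_is_i^2w_i^2(1+\rho_i^2)\sim td$. Along alternatives with noncentrality $d'=O(d)$, we have $\|A\E X\|^2\le2t^2d'\to0$. So \eqref{cgf} gives
\begin{equation}\label{clt}
\Lambda-t(d'-d)/2\to_dN(\I_0,2\I_0).
\end{equation}

We first bound the envelope from above. Under the Gaussian prior, $d'$ has mean $d$ and variance at most $2d\max_iw_i$, so $d'/d\to_p1$. Thus $\Lambda\to_dN(\I_0,2\I_0)$ under $P^1$. Every level $\alpha$ test satisfies, for all $x$,
\[
\E_{P^1}\psi\le\alpha e^x+\E_{P^1}(1-e^{x-\Lambda})_+ .
\]
At $x_\alpha=z_\alpha\sqrt{2\I_0}-\I_0$, the right side converges to $\Phi(\sqrt{2\I_0}-z_\alpha)$. This bounds $\limsup\Pi_\alpha(\Delta,(1-\epsilon)d)$ for every $\epsilon\in(0,1)$. Now apply this bound with $d/(1-\epsilon)$ in place of $d$. The index then converges to $\I_0/(1-\epsilon)^2$, and letting $\epsilon\downarrow0$ gives the upper bound.

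For attainment, use the conditional test based on $\Lambda$. Its critical value is at most $\log(1/\alpha)$. By \eqref{MV}, its power converges to one if $d'/d\to\infty$. So consider $d\le d'=O(d)$. Given $T$, the null variance of $\Lambda$ is
\[
V(T)=\sum_ia_i^2s_i^2(s_i^2/2+\rho_i^2T_i^2).
\]
Under the alternative, $\E V(T)=\sum_ia_i^2s_i^2(s_i^2/2+\rho_i^2)+O(t^2d')\to2\I_0$ and $\operatorname{Var}V(T)\le4t^2\E V(T)\to0$. Apply \eqref{cgf} conditionally on $T$, with $\bar a=t$. By \eqref{evalue}, the conditional null mean of $\Lambda$ is $-V(T)\{1+O(t)\}/2$. The conditional null law therefore converges to $N(-\I_0,2\I_0)$, and the critical value converges to $x_\alpha$ in probability. By \eqref{clt}, the limit inferior of the power is at least $\Phi(\sqrt{2\I_0}-z_\alpha)$.

Finally, $\F(\Delta,d)=\sup_\alpha\{\Pi_\alpha(\Delta,d)-\alpha\}$. The convergence of $\Pi_\alpha$ is uniform in $\alpha$, because $\Pi_\alpha$ is monotone and its limit increases continuously from zero to one. The limiting supremum is $2\Phi(\sqrt{2\I_0}/2)-1=F_{\chi^2_1}(\I_0/2)$. \hfill$\square$

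\subsection{Proofs for Section \ref{sec:test}}

A dot denotes differentiation in $\Delta$.

\begin{lemma}\label{lem:length}
For every $k$ and $\Sigma_0$, $\int_\R\|\dot G_\Delta\|_F\,d\Delta\le\sqrt2\pi k$. For every $y_0\in\R^k$ and $r>0$, the curve $y=K_\Delta y_0$ satisfies
\[
\int_\R\frac{\|\dot y\|}{1+\|y\|^2/r^2}\,d\Delta\le2\pi kr .
\]
\end{lemma}

\paragraph{Proof.}
Let $p(\Delta)$ be a nowhere vanishing vector of polynomials of degree at most $j$, and let $\zeta$ be a standard normal vector. By Crofton's formula, the length of the curve $p/\|p\|$ is $\pi$ times the expected number of real zeros of $\zeta'p$; see Edelman and Kostlan (1995, Theorem 3.1). The length is therefore at most $\pi j$.

First let $p$ be the exterior product of the columns of $W_\Delta$. Its entries are the $k\times k$ minors, which have degree at most $k$. If $U=(u_1,\dots,u_k)$ is the Gram--Schmidt orthonormalization of $W_\Delta$, then $p/\|p\|=u_1\wedge\dots\wedge u_k$. The derivative of this product is the sum of $k$ orthogonal terms, the $i$th having $u_i$ replaced by $(I_{2k}-P_\Delta)\dot u_i$. Its norm is thus $\|(I_{2k}-P_\Delta)\dot U\|_F$. Since
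\[
\dot P_\Delta=(I_{2k}-P_\Delta)\dot UU'+U\dot U'(I_{2k}-P_\Delta),
\]
this norm equals $\|\dot P_\Delta\|_F/\sqrt2$. The first claim follows because $G_\Delta$ is a block of $P_\Delta$.

Next, Cramer's rule gives $y/r=p/q$, where $q=\det(W_\Delta'W_\Delta)>0$ and both $p$ and $q$ have degree at most $2k$. The inverse stereographic image of $y/r$ is the unit vector in the direction $(2qp,\|p\|^2-q^2)$. Its length is at most $4\pi k$, and its speed is $(2/r)\|\dot y\|/(1+\|y\|^2/r^2)$. \hfill$\square$

\paragraph{Proof of Lemma \ref{lem:cv}.}
Fix $T$ and $t\in\mathcal T$, and drop these from the notation. Put $\omega=t/(1-t)$. Since $1-t\ge1/\ell$, we have $\omega\le\ell t$ and $\omega\le\ell-1$. Solving \eqref{w} gives
\[
\frac1{h_t(1-\rho^2)}=\rho^2+\frac{1+\rho^2+\{(1+\rho^2)^2+4\omega\rho^2\}^{1/2}}{2\omega}.
\]
On $0\le\rho^2\le1$, the right side lies in $[1/\omega,2/t]$, and its derivative in $\rho^2$ lies in $[0,2+1/\omega]$. Hence
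\[
t/2\le h_t\le\omega\le\ell t,\qquad|h_t'|\le\omega(2\omega+1)\le2\ell^2t .
\]
For a smooth function $f$, the derivative of $f(G_\Delta)$ has Frobenius norm at most $\sup_{[0,1]}|f'|\,\|\dot G_\Delta\|_F$. This is because its entries in an eigenbasis of $G_\Delta$ are those of $\dot G_\Delta$ multiplied by divided differences of $f$. With $y=tK_\Delta T$, we obtain
\begin{equation}\label{speeds}
\begin{gathered}
\|g\|\ge\|y\|/2,\qquad\|\Gamma\|\le\ell-1,\\
\|\dot g\|\le2\ell^2\|\dot G_\Delta\|_F\|y\|+\ell\|\dot y\|,\qquad\|\dot\Gamma\|_F\le3\ell^2\|\dot G_\Delta\|_F .
\end{gathered}
\end{equation}

The path $\Delta\mapsto\Lambda_\Delta$ is smooth and vanishes at zero. If its supremum exceeds $x\ge1$, it crosses the band $[x-1,x]$. Therefore
\[
1\{\sup_\Delta\Lambda_\Delta>x\}\le\int_\R|\dot\Lambda_\Delta|\,1\{x-1\le\Lambda_\Delta\le x\}\,d\Delta .
\]
Let $\tilde\E_\Delta$ and $\tilde P_\Delta$ refer to $S\sim N(g,I_k+\Gamma)$, which has density $e^{\Lambda_\Delta}$ with respect to the null law. Changing measure and applying the Cauchy--Schwarz inequality,
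\begin{equation}\label{rice}
\Pr(\sup_\Delta\Lambda_\Delta>x\mid T)\le e^{1-x}\int_\R(\tilde\E_\Delta\dot\Lambda_\Delta^2)^{1/2}\,\tilde P_\Delta(\Lambda_\Delta\le x)^{1/2}\,d\Delta .
\end{equation}
The first factor is the square root of a Gaussian Fisher information:
\[
\tilde\E_\Delta\dot\Lambda_\Delta^2=\dot g'(I_k+\Gamma)^{-1}\dot g+\tfrac12\operatorname{tr}\big[\{(I_k+\Gamma)^{-1}\dot\Gamma\}^2\big]\le(\|\dot g\|+\|\dot\Gamma\|_F)^2 .
\]
For the second factor, the formula for the Hellinger affinity of two normal laws gives
\[
\tilde P_\Delta(\Lambda_\Delta\le x)\le e^{x/2}\tilde\E_\Delta e^{-\Lambda_\Delta/2}\le\exp\{x/2-g'(2I_k+\Gamma)^{-1}g/4\}\le\exp\{x/2-\|y\|^2/(32\ell)\}.
\]
Set $r=8\sqrt{\ell x}$. As $x\ge1$,
\[
\tilde P_\Delta(\Lambda_\Delta\le x)^{1/2}\le\min\big[1,\exp\{x(1/4-\|y\|^2/r^2)\}\big]\le\frac2{1+\|y\|^2/r^2}.
\]
Using \eqref{speeds} and $\|y\|/(1+\|y\|^2/r^2)\le r/2$, the right side of \eqref{rice} is at most
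\[
2e^{1-x}\int_\R\Big\{\ell^2(r+3)\|\dot G_\Delta\|_F+\frac{\ell\|\dot y\|}{1+\|y\|^2/r^2}\Big\}d\Delta .
\]
By Lemma \ref{lem:length}, this is at most $Ck\ell^2re^{-x}$, which proves the first claim.

Summing over the at most $2\ell^2$ points of $\mathcal T$ gives $\Pr(RLR>x\mid T)\le Ck\ell^{9/2}x^{1/2}e^{-x}$. Since $ke^{-\ell}\le\alpha$, this is at most $\alpha$ at $x=\ell+5\log\ell+C'$ for a large enough universal $C'$. \hfill$\square$

\paragraph{Proof of Theorem \ref{thm:test}.}
The level holds by construction.

(a) Let $\bar c\ge\ell$ be the bound on $c_\alpha(T)$ in Lemma \ref{lem:cv}, and put $\ell^*=\bar c/(1-1/\ell)$. Then $\ell^*\le\ell+C\log\ell$. Write $d=d(\Delta,\mu)$. Since $d\ge2\I>1$, Lemma \ref{lem:index} gives $t^*\ge1/(1+k)\ge e^{-\ell}\ge\min\mathcal T$. So some $t\in\mathcal T$ satisfies $(1-1/\ell)t^*\le t\le t^*$. The function $td/2-b(t)$ is concave and vanishes at zero. Hence
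\[
\E\Lambda_{\Delta,t}\ge(1-1/\ell)\I,\qquad\operatorname{Var}\Lambda_{\Delta,t}\le\tfrac72t^*d\le14\I .
\]
Apply \eqref{bern} with $y=(1-1/\ell)(\I-\ell^*)$, which lies between $(\I-\ell^*)/2$ and $\I$. This gives
\[
\Pr(\Lambda_{\Delta,t}\le\bar c)\le\exp\{-(\I-\ell^*)^2/(120\,\I)\}.
\]
Next, $\{Q(0)-Q(\Delta)\}/2=\frac12\sum_i\{(s_iS_i+\rho_iT_i)^2-T_i^2\}$. This form has mean $d/2$ and, by \eqref{Ai} with $a_i=\tilde a_i=1$, variance $d+\kappa$. Its matrix has norm at most one. By \eqref{bern} and Lemma \ref{lem:index},
\[
\Pr\{Q(\Delta)>Q(0)\}\le\exp[-d^2/\{12(d+\kappa)\}]\le e^{-\I/6}.
\]
Outside these two events, $RLR\ge\Lambda_{\Delta,t}>\bar c\ge c_\alpha(T)$. The second probability bound is smaller than the first, so the claim follows.

(b) Consider deterministic sequences with $S$ bounded and $\|T\|\to\infty$. The norm of $z$ is bounded above and away from zero, and we may assume that $S$ and $z$ converge. If $Q(\Delta)\le Q(0)$, the triangle inequality gives $\min_is_i\,\|T\|\le2\|S\|$. As $\min_is_i=(1+\|M_\Delta\|^2)^{-1/2}$, this forces $\Delta=\delta/\|T\|$ with $\delta$ bounded. Uniformly for such $\delta$, we have $G_\Delta\to0$ and $K_\Delta T=\delta z+o(1)$. Therefore, with $h=h_t(0)>0$,
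\[
Q(0)-Q(\Delta)=2\delta S'z-\delta^2z'z+o(1),\qquad\Lambda_{\Delta,t}=h\delta S'z-\tfrac12h^2\delta^2z'z+o(1).
\]
The limit points of feasible $\delta$ have the form $\vartheta S'z/z'z$ with $\vartheta\in[0,2]$. If $S'z$ has a nonzero limit, every $\vartheta\in(0,2)$ is eventually feasible, and $\delta=0$ is always feasible. Hence
\[
RLR-\gamma\,LM\to0,\qquad\gamma=\max_{t\in\mathcal T}\max_{0\le\vartheta\le2}\{h_t(0)\vartheta-h_t(0)^2\vartheta^2/2\}>0 .
\]
Under the null, $LM$ is $\chi^2_1$ given $T$. So $c_\alpha(T)/\gamma$ converges to the $1-\alpha$ quantile of $\chi^2_1$ as $\|T\|\to\infty$. Under the stated parameter sequences, $S$ is tight and $\|T\|\to_p\infty$. Given $T$, the signed root of $LM$ is normal with unit variance, so the probability that $LM$ is within $o(1)$ of its critical value vanishes. \hfill$\square$

\paragraph{Proof of Corollary \ref{cor}.}
(a) Theorem \ref{thm:frontier}(b) gives $\liminf\I(\Delta,d)/\log(k/\alpha)\ge1$. By Lemma \ref{lem:index}, the index at the stated alternatives is at least $(1+\epsilon)\I(\Delta,d)$. Since $\ell^*\le\{1+o(1)\}\log(k/\alpha)$, Theorem \ref{thm:test}(a) applies.

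(b) The first claim follows from $\F(d)\le\inf_\Delta\F(\Delta,d)$ and Theorem \ref{thm:frontier}(a). For the second, take $\log(1/\alpha)=\uI(d)^{1/2}$. Then $\alpha\to0$ and $\limsup\ell^*/\uI(d)<1$. The bound in Theorem \ref{thm:test}(a) is increasing in $\I$, so power converges to one uniformly. \hfill$\square$

\subsection{Proofs for Section \ref{sec:designs}}

Write $i_\kappa(d)=\frac12\{d-\kappa\log(1+d/\kappa)\}$, which is continuous and decreasing in $\kappa$. In design \eqref{design}, an instrument in group $j$ has $s_i^2=1/\{1+L^2(\Delta^{-1}-j)^2\}$. Separating the group nearest to $\Delta^{-1}$ from the others,
\begin{equation}\label{kappa}
\kappa(\Delta)\le m\Big\{1+2L^{-2}\sum_{j\ge0}(j+\tfrac12)^{-2}\Big\}\le m(1+10L^{-2}).
\end{equation}

\paragraph{Proof of Theorem \ref{thm:lower}.}
Choose $d$ with $i_m(d)=(1-\epsilon/2)\log J$. By \eqref{kappa} and Lemma \ref{lem:index}, we can take $L$ so large that $\kappa\le m+1$ and $\uI(d)\ge i_m(d)-1$. This is at least $(1-\epsilon)\log J$ for large $J$.

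At $\Delta=1/j$, group $j$ by itself is a model with $m$ instruments, all $\rho_i=0$, and index $i_m(d)$. Apply Lemma \ref{lem:hide} to it with $\epsilon/2$, and set the other coordinates of $\mu$ to zero. We obtain a mixture $P_j$ of alternatives with noncentrality at least $d$. Its likelihood ratio $\Xi_j$ against the null point $\mu=0$ depends only on group $j$. Under that null point, the $\Xi_j$ are i.i.d.\ with mean one. With $H=\exp(C_{\epsilon/2})J^{1-\epsilon^2/4}$, the lemma gives
\[
\E_0[\Xi_11\{\Xi_1>H\}]=P_1(\Xi_1>H)\to0 .
\]
The truncated variables $\Xi_j1\{\Xi_j\le H\}$ have variance at most $H$. Hence
\[
\E_0\Big|\frac1J\sum_j\Xi_j-1\Big|\le2P_1(\Xi_1>H)+(H/J)^{1/2}\to0 .
\]
So the mixture $J^{-1}\sum_jP_j$ approaches a null law in total variation, and $\F(d)\to0$. \hfill$\square$

\paragraph{Proof of Theorem \ref{thm:clr}.}
In both parts, $M_\Delta$ is a scalar $\sigma_j$ times the identity on each group $j$. Let $(S_j,T_j)$ now denote the subvectors for group $j$. Then $Q(0)-Q(\Delta)=\sum_jq_j(\sigma_j)$, where
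\[
q_j(\sigma)=\frac{\|S_j+\sigma T_j\|^2}{1+\sigma^2}-\|T_j\|^2 .
\]
The supremum of the first term is the larger eigenvalue of the Gram matrix of $S_j$ and $T_j$. Thus
\begin{equation}\label{Yj}
Y_j=\sup_\sigma q_j(\sigma)=\tfrac12\big\{U_j+(U_j^2+4V_j^2)^{1/2}\big\},\quad U_j=\|S_j\|^2-\|T_j\|^2,\quad V_j=S_j'T_j .
\end{equation}

(a) Group 1 is the first instrument, with $\sigma_1=1/\Delta$. Group 2 contains the rest, with $\sigma_2=\sqrt k/\Delta$. Since $|q_1|\le S_1^2+T_1^2$, we have $|LR-Y_2|\le S_1^2+T_1^2$. Under the alternative, $T_1^2=o_p(\sqrt k)$ and $(\|T_2\|^2-k)/\sqrt k$ is tight.

Take any deterministic sequence $T$ with $T_1^2=o(\sqrt k)$ and $(\|T_2\|^2-k)/\sqrt k\to y$. Under both hypotheses, $S_1^2=o_p(\sqrt k)$ and $S_2\sim N(0,I_{k-1})$. Hence $(U_2,V_2)/\sqrt k\to_d(\sqrt2Z_1-y,Z_2)$, with $Z_1$ and $Z_2$ independent standard normal. By \eqref{Yj}, the conditional law of $LR/\sqrt k$ has the same limit under both hypotheses, and this limit has no atoms. The two conditional distribution functions therefore converge uniformly to it. So the conditional power converges to $\alpha$, and by tightness so does the power.

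Now let $d\ge(2+\epsilon)\log k$. At $\Delta=1$, $\kappa=1/2+(k-1)/(k+1)<3/2$. Lemma \ref{lem:index} gives $\I\sim d/2$, and Theorem \ref{thm:test}(a) shows that the power of CRLR converges to one. Finally,
\[
R_2'R_1=S_1T_1+S_2'T_2/\sqrt k,\qquad R_2'R_2=T_1^2+\|T_2\|^2/k,
\]
and both equal $d+O_p(\sqrt d)$. Hence $LM=(R_2'R_1)^2/R_2'R_2\to_p\infty$. The two-stage least squares estimator of $\Delta$ is $R_2'R_1/R_2'R_2\to_p1$.

(b) Take $J\to\infty$ groups of size $m=\lceil\log^2J\rceil$ and a group $J+1$ of size one. Let $d=(6m\log J)^{1/2}$ and $L^2\ge10m$. Then $d/m\to0$ and $\log k\sim\log J$. By \eqref{kappa} and Lemma \ref{lem:index},
\[
\uI(d)\ge i_{m+1}(d)\sim d^2/(4m)\sim\tfrac32\log k .
\]
Corollary \ref{cor}(b) gives the claims about $\F(d)$ and CRLR.

For CLR, compare the null point $\mu=0$ with the alternative $\Delta=1/(J+1)$ whose first stage is supported on the last instrument and has noncentrality $d$. Both have $\tau=0$, and neither law depends on $L$. Couple them so that the data differ only by a shift of $\sqrt d$ in $S_{J+1}$.

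Fix $J$ and the data. We have $\sigma_j=L(\Delta^{-1}-j)$, so for each $\Delta$ at most one $|\sigma_j|$ is below $L/2$. Also $q_j(\sigma)\to0$ as $|\sigma|\to\infty$, and $Y_{J+1}=S_{J+1}^2$. Hence, as $L\to\infty$,
\begin{equation}\label{limitLR}
LR\to\max(Y,S_{J+1}^2),\qquad Y=\max_{j\le J}Y_j .
\end{equation}

Next, $Y_j\ge U_j=(S_j+T_j)'(S_j-T_j)$. For $j\le J$, this can be written as $2N_jZ_j$, where $N_j^2\sim\chi^2_m$, $Z_j\sim N(0,1)$, and all these variables are independent. Choosing the $j$ with the largest $Z_j$ gives $Y\ge\{1+o_p(1)\}(8m\log J)^{1/2}$. Under both laws, $S_{J+1}^2\le\{1+o_p(1)\}(6m\log J)^{1/2}$. So the limit in \eqref{limitLR} equals $Y$ under both laws, with probability approaching one.

For almost every $T$, the conditional law of $Y$ has no atoms. Indeed, by \eqref{Yj}, $Y_j=c$ implies $c^2-cU_j-V_j^2=0$, which is a nontrivial polynomial equation in $S_j$ when $T_j\ne0$. By dominated convergence, there is $\eta_J>0$ with
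\[
\E\sup_c\Pr(|Y-c|\le\eta_J\mid T)\le1/J .
\]
Choose $L=L_J$ so large that, under each law, the error in \eqref{limitLR} exceeds $\eta_J$ with probability at most $1/J$. Then, uniformly over all functions $c(T)$, the probabilities of $\{LR>c(T)\}$ under the two laws differ by $o(1)$. The power--size gap of CLR is therefore at most $o(1)$. \hfill$\square$

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abdalla, P., G. Paouris, and R. Vershynin (2026): ``On the Geometry of Gaussian Mean Shift Detection,'' arXiv:2611.14264.

``Adaptive Minimax Detection of Heterogeneous Gaussian Blocks,'' preprint, arXiv:2612.47594.

Anderson, T. W., and H. Rubin (1949): ``Estimation of the Parameters of a Single Equation in a Complete System of Stochastic Equations,'' \emph{Annals of Mathematical Statistics}, 20, 46--63.

Andrews, D. W. K., V. Marmer, and Z. Yu (2019): ``On Optimal Inference in the Linear IV Model,'' \emph{Quantitative Economics}, 10, 457--485.

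Andrews, D. W. K., M. J. Moreira, and J. H. Stock (2006): ``Optimal Two-Sided Invariant Similar Tests for Instrumental Variables Regression,'' \emph{Econometrica}, 74, 715--752.

Andrews, D. W. K., and J. H. Stock (2007): ``Testing with Many Weak Instruments,'' \emph{Journal of Econometrics}, 138, 24--46.

Andrews, I. (2016): ``Conditional Linear Combination Tests for Weakly Identified Models,'' \emph{Econometrica}, 84, 2155--2182.

Andrews, I., and A. Mikusheva (2016): ``Conditional Inference with a Functional Nuisance Parameter,'' \emph{Econometrica}, 84, 1571--1612.

Andrews, I., J. H. Stock, and L. Sun (2019): ``Weak Instruments in Instrumental Variables Regression: Theory and Practice,'' \emph{Annual Review of Economics}, 11, 727--753.

Aradillas Fern\'andez, A. (2026): ``Approximate Minimax Regret for Conditionally Similar Tests,'' arXiv:2611.06557.

Bretagnolle, J., and C. Huber (1979): ``Estimation des densit\'es: risque minimax,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 47, 119--137.

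Chamberlain, G., and G. Imbens (2004): ``Random Effects Estimators with Many Instrumental Variables,'' \emph{Econometrica}, 72, 295--306.

Davies, R. B. (1977): ``Hypothesis Testing When a Nuisance Parameter Is Present Only under the Alternative,'' \emph{Biometrika}, 64, 247--254.

Edelman, A., and E. Kostlan (1995): ``How Many Zeros of a Random Polynomial Are Real?'' \emph{Bulletin of the American Mathematical Society}, 32, 1--37.

Hotelling, H. (1939): ``Tubes and Spheres in $n$-Spaces, and a Class of Statistical Problems,'' \emph{American Journal of Mathematics}, 61, 440--460.

Ingster, Y. I., and I. A. Suslina (2003): \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}, Springer.

Kleibergen, F. (2005): ``Testing Parameters in GMM without Assuming That They Are Identified,'' \emph{Econometrica}, 73, 1103--1123.

Kraft, C. (1955): ``Some Conditions for Consistency and Uniform Consistency of Statistical Procedures,'' \emph{University of California Publications in Statistics}, 2, 125--142.

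Lim, D., W. Wang, and Y. Zhang (2024): ``A Conditional Linear Combination Test with Many Weak Instruments,'' \emph{Journal of Econometrics}, 238, 105602.

Mikusheva, A., and L. Sun (2022): ``Inference with Many Weak Instruments,'' \emph{Review of Economic Studies}, 89, 2663--2686.

Montiel Olea, J. L. (2020): ``Admissible, Similar Tests: A Characterization,'' \emph{Econometric Theory}, 36, 347--366.

Moreira, H., and M. J. Moreira (2019): ``Optimal Two-Sided Tests for Instrumental Variables Regression with Heteroskedastic and Autocorrelated Errors,'' \emph{Journal of Econometrics}, 213, 398--433.

Moreira, M. J. (2003): ``A Conditional Likelihood Ratio Test for Structural Models,'' \emph{Econometrica}, 71, 1027--1048.

Moreira, M. J., W. K. Newey, and M. Sharifvaghefi (2026): ``An Algebraic Approach to Continuously Updating GMM: Estimation and Inference,'' arXiv:2609.36445.

Moreira, M. J., and G. Ridder (2017): ``Optimal Invariant Tests in an Instrumental Variables Regression with Heteroskedastic and Autocorrelated Errors,'' arXiv:1705.00231.

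Moreira, M. J., G. Ridder, and M. Sharifvaghefi (2026): ``Power Bounds and Efficiency Loss for Asymptotically Optimal Tests in IV Regression,'' arXiv:2603.21004.

Spokoiny, V. G. (1996): ``Adaptive Hypothesis Testing Using Wavelets,'' \emph{Annals of Statistics}, 24, 2477--2498.

\endgroup
\end{document}
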